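# Dimension-Free Matching of Users and Creators in Dense Markets with Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

Content platforms lose users who see irrelevant content and creators who reach too small an audience. Huttenlocher, Li, Lyu, Ozdaglar and Siderius showed that long-term engagement is NP-hard to approximate under both kinds of departure. They obtained a guarantee by assuming that each user's neighborhood holds enough creators to fill her recommendations and enough users to sustain them, but it decays exponentially with the dimension of the type vectors. We show that this assumption lies exactly at a threshold. Suppose each neighborhood holds $\lambda$ times the required number of users. For every $\lambda>1$, a polynomial-time algorithm retains a fraction of all users that depends only on $\lambda$. For $\lambda\ge 5/2$ this fraction is $\lambda/(\lambda+1)$, which is optimal. At $\lambda=1$, the original assumption, approximating engagement within any constant factor is NP-hard. We also determine the worst-case performance of their Local Clustering algorithm, which disproves their kissing number conjecture.

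## 1 Introduction

A content platform must keep two populations at once. Users stay while their recommendations are relevant, creators stay while their audience is large enough, and a loss on one side can spread to the other. Huttenlocher et al. (2024) model this with user and creator types in $\mathbb R^D$. Every user needs $K$ creators whose similarity to her is at least $\bar e$, and every creator needs $\bar a$ users. The best long-term outcome is a maximum stable set of users and creators, which is NP-hard to approximate within any constant factor.

Their guarantee for the two-sided problem rests on a *density assumption*: a small ball around each user contains $K$ creators and $\bar a$ users. Under it, their Local Clustering (LC) algorithm achieves an approximation ratio that depends on $D$. The ratio is $\bar e/37$ in three dimensions and decays exponentially after that. Learned embeddings often have hundreds of dimensions, where such a bound says little.

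We ask whether high dimension is really the obstacle. The density assumption gives each neighborhood the bare minimum of users needed to sustain a creator. What can the platform achieve if each neighborhood has $\lambda\bar a$ users instead? We call $\lambda$ the *density margin*.

Our first result is that any margin above one removes the dependence on dimension. The Free Entry (FE) algorithm lets groups of users form and dissolve according to the attention they can attract, and then lends spare attention to underserved neighborhoods. It retains a fraction of all users that is independent of $D$, $K$, $\bar a$ and the size of the market. This fraction is 16% at $\lambda=1.1$, 60% at $\lambda=2$, and $\lambda/(\lambda+1)$ for all $\lambda\ge5/2$.

We then prove hardness results that hold even when almost all users can be retained. For every $K$, improving on $\lambda/(\lambda+1)$ is NP-hard, and at $\lambda=1$ every constant factor is NP-hard. For $1<\lambda<5/2$ we do not obtain the exact answer, but FE is within a factor of two of the best guarantee that holds for all $K$.

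Finally, we identify the worst-case ratio of LC as a packing constant from the Besicovitch covering theorem. This confirms the bound $\bar e/19$ that Huttenlocher et al. conjectured for $D=3$, and refutes their conjectured bound for large $D$. It also turns out that a margin alone does not rescue LC.

### 1.1 Literature Review

The closest work is Huttenlocher et al. (2024), whose model we use unchanged. We know of no other approximation guarantee under their density assumption. Mladenov et al. (2020) and Ben-Porat and Torkan (2023) study creators who leave for lack of exposure, with users who never leave. For $K=1$, the problem is a matching problem with lower quotas, which Arulselvan et al. (2018) study on general graphs.

Clustering with a minimum cluster size is known as $r$-gather (Aggarwal et al. 2010, Armon 2011, Epasto et al. 2022). That literature approximates the cluster radius. Here the radius is a participation constraint, and we optimize the number of users served.

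Our problem also relates to star factors. Alon and Wormald (2008) show that graphs of large minimum degree can be partitioned into large stars, and Nenadov (2016) shows that the best possible star size is about the square root of the degree. We need groups whose size is *proportional* to the degree, so some users must be lost, and we determine how many. The three layers of our first hard instance follow Nenadov's extremal construction. We add a version of it that exists in the geometry of type vectors.

The first stage of FE uses the potential of Rosenthal (1973), and the idea of designing a sharing rule to improve coverage comes from Gairing (2009). Our reduction adapts the conflict constructions of Feige et al. (1996) and Hazan et al. (2006) to users with $K$ recommendations.

## 2 The Model and the Density Margin

### 2.1 Types and Stable Sets

There are $U$ users with types $u_i$, and a finite set of creators with types $c_j$. All types are non-negative unit vectors in $\mathbb R^D$. User $i$ is *happy* with creator $j$ if $u_i^Tc_j\ge\bar e$.

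A *stable set* consists of some users, some creators, and recommendations between them. Each of its users must receive exactly $K$ distinct creators that she is happy with, and each of its creators must be recommended to at least $\bar a\ge1$ users. Its *engagement* is the sum of $u_i^Tc_j$ over recommended pairs. Hence a stable set with $n$ users has engagement between $\bar eKn$ and $Kn$.

In the dynamic model, the platform sustains a stable set by repeating its recommendations. The optimal long-term engagement is that of the Forward-Looking (FL) algorithm, and it equals the maximum engagement of a stable set (Huttenlocher et al. 2024, Section 3.2). We denote it by $\mathcal E(\mathrm{FL})$, and use $\mathcal E(\cdot)$ likewise for other algorithms.

### 2.2 Dense Instances

Let $\theta=\arccos\bar e$. The *neighborhood ball* $B(u_i)$ of Huttenlocher et al. contains the types within angle $\theta/2$ of $u_i$. Every user in this ball is happy with every creator in it. Let $N(i)$ be the set of users with types in $B(u_i)$. Note that $i\in N(i)$, and that $v\in N(i)$ if and only if $i\in N(v)$.

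**Definition 1 (Density margin).** For $\lambda\ge1$, an instance is *$\lambda$-dense* if every ball $B(u_i)$ contains at least $K$ creators and at least $\lambda\bar a$ users.

The original density assumption is the case $\lambda=1$.

### 2.3 Example

**Example 1.** Let $K=1$, and place one user and one creator in each cell of a $q\times q$ board. Appendix B gives types under which $N(i)$ is the row and column through $i$, and each creator pleases exactly the users in her own row and column.

If $\bar a=2q-1$, the instance is 1-dense. A creator then needs her entire row and column, so any two creators compete for some user. Only one can stay, and the platform keeps less than a $2/q$ fraction of its users. If instead $\bar a=q$, the margin is nearly 2, and the $q$ diagonal creators retain everyone by serving one row each.

## 3 The Free Entry Algorithm (FE)

### 3.1 Groups

A *group* is a subset of some neighborhood $N(i)$. We call a list of groups, with repetitions allowed, *viable* if any $t$ of its entries together contain at least $t\bar a$ users. A user is *reached* if she belongs to a listed group.

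**Lemma 1.** In a dense instance, a viable list yields in polynomial time a stable set that contains every reached user.

*Proof.* To each listed group $A\subseteq N(i)$, attach $K$ creators from $B(u_i)$. By Hall's theorem, we can choose disjoint sets of $\bar a$ users, one inside each listed group. Give these users the creators attached to that group. Give each remaining reached user the creators attached to any one group that contains her. All participation constraints hold. ∎

A simple argument already shows why a margin helps. Keep listing neighborhoods that contain at least $\bar a$ unreached users. The list stays viable. At the end, every user has fewer than $\bar a$ neighbors in the unreached set $W$. Counting neighboring pairs gives $\lambda\bar a|W|\le\bar aU$, so a $1-1/\lambda$ fraction of users is retained. To reach the optimal fraction, we must also support neighborhoods that cannot sustain a creator from their unreached users alone.

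### 3.2 The Algorithm

Set $\lambda=\min_i|N(i)|/\bar a$ and $\eta=1/(13U)$. Let $m(v)$ be the number of listed groups that contain user $v$. Each user has one unit of attention, and gives $f(m(v))$ of it to each of her groups. The family $\mathcal F$ of eligible groups and the *sharing rule* $f$ depend on the margin:

- If $1<\lambda<5/2$, then $\mathcal F$ consists of all groups of size exactly $\lambda\bar a$, and $f(m)=1/m$.
- If $\lambda\ge5/2$, then $\mathcal F$ consists of the neighborhoods $N(i)$. We set $f(1),\dots,f(4)$ to $1,\frac13,\frac16,\frac1{12}$, and $f(m)=0$ for $m\ge5$.

In both cases $mf(m)\le1$.

**Algorithm 1 (Free Entry).**

*Stage 1 (entry and exit).* Start with an empty list, and apply these moves until neither is available:

1. Add a group $A\in\mathcal F$ with $\sum_{v\in A}f(m(v)+1)>\bar a$.
2. Delete a listed group $A$ with $\sum_{v\in A}f(m(v))<\bar a-\eta$.

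*Stage 2 (borrowing, only if $\lambda\ge5/2$).* Let $Y$ and $W$ be the reached and unreached users after Stage 1. Give each $v\in Y$ *spare attention* $1-m(v)f(m(v))$. Examine every $i\in W$ once, as follows:

1. Choose the unexamined $i\in W$ whose neighborhood has the most currently unreached users. Write this number as $\beta_i\bar a$.
2. If $\beta_i>0$ and $N(i)\cap Y$ has at least $(1-\beta_i)\bar a$ spare attention left, *accept* $i$. That is, list $N(i)$, give it all the attention of its newly reached users, and borrow $(1-\beta_i)\bar a$ spare attention from $N(i)\cap Y$.

Return the stable set given by Lemma 1.

### 3.3 Performance Guarantee

Define
$$
\rho(\lambda)=\begin{cases}\dfrac{\lambda^2-1}{\lambda^2+\lambda-1},&1<\lambda<5/2,\\[2ex] \dfrac{\lambda}{\lambda+1},&\lambda\ge5/2.\end{cases}
$$

**Theorem 1 (Dimension-free approximation).** FE runs in polynomial time. On every $\lambda$-dense instance with $\lambda>1$, it returns a stable set with at least $\rho(\lambda)U$ users. Consequently,
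$$\mathcal E(\mathrm{FE})\ge\bar e\,\rho(\lambda)\,\mathcal E(\mathrm{FL}).$$

Theorem 1 compares FE to the entire user population, and not only to the users that FL keeps. Its proof uses no geometry beyond the symmetry of neighborhoods.

We sketch the proof for $\lambda\ge5/2$. After Stage 1, each user has at most $\bar a$ unreached neighbors. If the unreached users had no neighbors among themselves, each would have about $\lambda\bar a$ reached neighbors, and counting would give the ratio $\lambda/(\lambda+1)$. So the task is to pay for the neighboring pairs inside $W$.

Consider a neighborhood that fails in Stage 2. One possibility is that it had little spare attention to begin with. The sharing rule then ensures that its reached users are valuable to entrants, and since no group wants to enter, such users limit the size of $W$. The other possibility is that its spare attention was borrowed earlier, by groups that reached at least as many new users as it would have. In both cases we gain enough to pay. The full proof is in Appendix A.

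## 4 Hardness of Approximation on Dense Instances

**Theorem 2 (Inapproximability).** Fix $\epsilon>0$ and one of the following cases:

- (a) $K\ge1$, $\lambda\ge1$ and $\rho^*=\lambda/(\lambda+1)$.
- (b) $K\ge1$, $\lambda=1$ and $\rho^*=0$.
- (c) $K=1$, $1<\lambda<3/2$ and $\rho^*=3(1-1/\lambda)$.

There is a constant $\bar a$ such that, for every rational $\bar e<1$ sufficiently close to 1, it is NP-hard to distinguish the following two kinds of $\lambda$-dense instance:

- Some stable set has at least $(1-\epsilon)U$ users.
- Every stable set has at most $(\rho^*+\epsilon)U$ users.

Hence it is NP-hard to approximate $\mathcal E(\mathrm{FL})$ on $\lambda$-dense instances within any constant factor greater than $\rho^*$.

For $\lambda\ge5/2$, Theorems 1 and 2 match for the fraction of users retained, and they match for engagement as $\bar e\to1$. The reduction produces instances of the second kind, so the guarantee on users cannot be improved even with unlimited computation. Part (b) shows that no polynomial-time algorithm has a dimension-free constant guarantee under the original assumption, unless P = NP.

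| Margin $\lambda$ | 1 | 1.1 | 1.5 | 2 | 2.5 | 4 |
|---|---|---|---|---|---|---|
| Retained by FE | – | 0.160 | 0.454 | 0.600 | 5/7 | 4/5 |
| Upper bound | 0 | 0.273 | 0.600 | 0.667 | 5/7 | 4/5 |

*Table 1: Worst-case fraction of users retained. The upper bound at $\lambda=1.1$ is for $K=1$.*

In the remaining range $1<\lambda<5/2$, the bounds in (a) and (c) exceed $\rho(\lambda)$ by the factors
$$1+\frac1{(\lambda+1)(\lambda^2-1)}\qquad\text{and}\qquad 3-\frac3{\lambda(\lambda+1)}.$$
The first decreases, the second increases, and they cross below $1.9$ at $\lambda=\sqrt{3/2}$. In particular, the best guarantee that holds for all $K$ vanishes linearly as $\lambda\downarrow1$.

The proof of (a) uses three layers of users. *Niche* users neighbor only *mainstream* users. Each mainstream user has just too few niche neighbors to sustain a creator, and gets her density from a tiny population of *hubs*. The hubs' creators can serve the mainstream, but there are too few hubs to sustain the creators that would serve the niche. The niche makes up a $1/(\lambda+1)$ fraction of the market. We then add extra creators who can serve it if a given constraint system is satisfiable, and almost none of it if the system is far from satisfiable.

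The main difficulty is geometric. A user's tolerance is twice the radius of her neighborhood, so a creator tends to please users two steps away, which would destroy the example. We avoid this by encoding users as words and placing each creator radially outward from her user. The full proof is in Appendix B.

## 5 Performance of Local Clustering in High Dimensions

LC scans the users in arbitrary order. If the scanned user is unassigned and her ball contains at least $\bar a$ unassigned users, it assigns all of them to $K$ creators in the ball. Huttenlocher et al. conjecture that for $D>3$ its ratio is at least $\bar e/(1+\kappa_D(\kappa_D+1))$, where $\kappa_D$ is the kissing number.

Let $M_D$ be the largest size of a subset of the closed ball of radius 2 in $\mathbb R^{D-1}$ that contains the origin and has all pairwise distances greater than 1. This is the strict form of the Besicovitch constant (Füredi and Loeb 1994).

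**Theorem 3 (Worst case of LC).** Let $D\ge3$.

- (a) On every 1-dense instance, $\mathcal E(\mathrm{LC})/\mathcal E(\mathrm{FL})\ge\bar e/M_D$.
- (b) For every $\epsilon>0$ and $\bar e<1$ close enough to 1, some 1-dense instance and scanning order give a ratio of at most $(1+\epsilon)/M_D$.
- (c) For every $\lambda\ge1$, some $\lambda$-dense instance and scanning order give a ratio of $O(\lambda/D)$.

Bateman and Erdős (1951) proved that $M_3\le19$, so (a) improves $\bar e/37$ to $\bar e/19$. On the other hand, the unit balls around an extremal set cover the ball of radius 2, so $M_D\ge2^{D-1}$. Since $\kappa_D\le2^{(0.401+o(1))D}$ (Kabatiansky and Levenshtein 1978), part (b) refutes the conjecture for all large $D$. Part (c) shows that LC has no dimension-free guarantee at any margin. The proof is in Appendix C.

## 6 Conclusion and Future Work

In dense markets, the loss that grows with dimension comes from neighborhoods having no users to spare. With any margin $\lambda>1$ the platform keeps a constant fraction of its users in every dimension, and for $\lambda\ge5/2$ the optimal fraction is $\lambda/(\lambda+1)$. Three questions remain.

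- We do not know the exact guarantee for $1<\lambda<5/2$. For $K=1$, its ratio to $\lambda-1$ lies asymptotically between 2 and 3 as $\lambda\downarrow1$.
- Theorem 2(c) is proved only for $K=1$. Longer lists of recommendations may allow better guarantees at small margins.
- Our hard instances have $\bar e$ close to 1. For more tolerant users, the curvature of the type space may help, and the factor $\bar e$ in Theorem 1 may be avoidable.

## Appendix A: Proofs on the Free Entry Algorithm

Since $\rho$ is increasing, it suffices to prove Theorem 1 for $\lambda=\min_i|N(i)|/\bar a$. For a function $h$ on users, write $h(A)=\sum_{v\in A}h(v)$.

### A.1 Stage 1

**Lemma 2.** Stage 1 ends in polynomial time with a viable list. Let $W$ be its set of unreached users, and let $\omega(v)=f(m(v)+1)$. Then
$$\omega(A)\le\bar a\quad\text{for all }A\in\mathcal F,\qquad\qquad |N(v)\cap W|\le\bar a\quad\text{for all users }v.\tag{1}$$

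*Proof.* Let $g$ be the length of the list, and consider the potential
$$\Phi=\sum_v\sum_{k=1}^{m(v)}f(k)-(\bar a-\eta/2)\,g.$$
It starts at zero, and each move raises it by more than $\eta/2$. For $g\ge1$ we have $\Phi\le U(1+\ln g)-g/2$, which is $O(U\log U)$. So there are $O(U^2\log U)$ moves. When $\lambda<5/2$, we find an entry move by testing the $\lambda\bar a$ users with smallest $m$ in each neighborhood. When $\lambda\ge5/2$, we test each neighborhood.

At termination, every listed group receives attention at least $\bar a-\eta$, and every user supplies at most 1. Thus $g\le2U$. Any $t$ groups therefore contain at least $t(\bar a-\eta)>t\bar a-1$ users, which proves viability.

The first inequality in (1) says that no entry move is available. For the second, note that $\omega=1$ on $W$. If $N(v)$ contained $\bar a+1$ users of $W$, some eligible group would contain all of them, contradicting the first inequality. ∎

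### A.2 Proof of Theorem 1 when $1<\lambda<5/2$

Let $Y$ be the reached set. For each $i\in W$, choose $A_i\subseteq N(i)$ of size $\lambda\bar a$. By (1),
$$\sum_{v\in A_i}\frac{m(v)}{m(v)+1}=\lambda\bar a-\omega(A_i)\ge(\lambda-1)\bar a.$$
By symmetry and (1), each user belongs to at most $\bar a$ of the sets $A_i$. Summing over $i\in W$ gives
$$(\lambda-1)|W|\le\sum_{v\in Y}\frac{m(v)}{m(v)+1}.$$
Viability implies that the list has at most $|Y|/\bar a$ groups. Each has size $\lambda\bar a$, so the average of $m$ over $Y$ is at most $\lambda$. By Jensen's inequality, the right side is at most $|Y|\lambda/(\lambda+1)$. Hence $|Y|\ge(\lambda-1/\lambda)|W|$, which is equivalent to $|Y|\ge\rho(\lambda)U$. ∎

### A.3 Proof of Theorem 1 when $\lambda\ge5/2$

Throughout, $m$, $\omega$, $Y$ and $W$ refer to the end of Stage 1. Let $X\subseteq W$ be the users reached in Stage 2.

**Viability.** The values of $f$ are multiples of $1/12$, and $\eta<1/12$. So every group from Stage 1 receives attention at least $\bar a$. By (1), $\beta_i\le1$ for all $i\in W$, and every accepted group receives exactly $\bar a$. No user supplies more than 1, so the final list is viable.

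**Spare attention.** Checking $m=1,2,3,4$ and $m\ge5$ shows that $mf(m)\le\frac13+2f(m+1)$. Thus the initial spare attention of $v\in Y$ is at least
$$\tfrac23-2\omega(v).\tag{2}$$

**Charges.** Whenever an accepted user $j$ with $\beta_j<1$ borrows from $v$, charge $v$ at the rate $\beta_j/(1-\beta_j)$ per unit borrowed. Let $\psi(v)$ be the total charge on $v$. The charges due to $j$ sum to $\beta_j\bar a$, the number of users she newly reaches. Hence $\psi(Y)\le|X|$.

For $i\in W$, define
$$w_i=\frac{|N(i)\cap W|}{\bar a},\quad x_i=\frac{|N(i)\cap X|}{\bar a},\quad p_i=\frac{\omega(N(i)\cap Y)}{\bar a},\quad k_i=\frac{\psi(N(i)\cap Y)}{\bar a}.$$
By (1), $w_i+p_i\le1$. Since each user has at most $\bar a$ neighbors in $W$,
$$\sum_{i\in W}p_i\le\omega(Y),\qquad\sum_{i\in W}x_i\le|X|,\qquad\sum_{i\in W}k_i\le|X|.\tag{3}$$

**Lemma 3.** Every $i\in W$ satisfies $w_i\le\frac32p_i+\frac32x_i+2k_i$.

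*Proof.* If $i$ is accepted or $\beta_i=0$, then $w_i=x_i$ and we are done. Otherwise $i$ is rejected with $\beta:=\beta_i\in(0,1)$. Let $y=w_i-\beta$. This counts the neighbors in $W$ that were reached before $i$ was examined, so $0\le y\le x_i$. Put
$$Z=2p_i+\tfrac23y,\qquad T=\frac{2+\beta}3.$$
It suffices to prove
$$\beta\le\tfrac34Z+2k_i,\tag{4}$$
because then $w_i=\beta+y\le\frac32p_i+\frac32y+2k_i$.

The set $N(i)\cap Y$ has at least $(\frac52-\beta-y)\bar a$ users. By (2), its initial spare attention is at least $(\frac53-\frac23\beta-Z)\bar a$. Less than $(1-\beta)\bar a$ was left when $i$ was rejected, so at least $(T-Z)\bar a$ had been borrowed.

The values $\beta_j$ do not increase in the order of examination. Every earlier borrower therefore had $\beta_j\ge\beta$, and
$$k_i\ge\frac\beta{1-\beta}\max\{T-Z,0\}.$$

If $\beta\le2/3$, then $\beta/T$ is at most both $3/4$ and $2\beta/(1-\beta)$. Hence
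$$\tfrac34Z+2k_i\ge\frac\beta T\bigl(Z+\max\{T-Z,0\}\bigr)\ge\beta.$$
If $\beta>2/3$, then $Z\le2(p_i+y)\le2(1-\beta)<2/3$, so $T-Z>\beta/3$. Since $\beta/(1-\beta)>2$, we get $2k_i\ge\frac43\beta$. Thus (4) holds in both cases. ∎

**Completing the proof.** Density, symmetry and (1) give
$$\lambda\bar a\bigl(|W|+\omega(Y)\bigr)\le\sum_v\omega(v)|N(v)|=\sum_i\omega(N(i))\le\bar a|Y|+\bar a\sum_{i\in W}(w_i+p_i).$$
By Lemma 3 and (3), the last sum is at most $\frac52\omega(Y)+\frac72|X|$. Since $\lambda\ge5/2$, it follows that $\lambda|W|\le|Y|+(\lambda+1)|X|$. Equivalently,
$$|Y|+|X|\ge\lambda\bigl(|W|-|X|\bigr).$$
So FE retains at least $\lambda$ users for each one it loses.

For either range of $\lambda$, the engagement bound follows from $\mathcal E(\mathrm{FE})\ge\bar eK\rho(\lambda)U$ and $\mathcal E(\mathrm{FL})\le KU$. ∎

## Appendix B: Proofs on Hardness of Approximation

### B.1 Constructing Type Vectors

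Call a graph *realizable* if its vertices have non-negative unit vectors $z_v$, and there are constants $r\ge1/2$ and $\gamma\ge0$, with these properties:

- Adjacent vertices satisfy $\|z_v-z_w\|=r$.
- Distinct non-adjacent vertices satisfy $z_v^Tz_w\le\gamma$.
- The constants satisfy
$$2(1+r)(1-\gamma)>3r^2.\tag{5}$$

The *closed neighborhood* of a vertex consists of itself and its adjacent vertices.

**Lemma 4.** Fix $K$, $\bar a$, and a realizable graph $G$ whose closed neighborhoods have size at least $\lambda\bar a$. Let $\bar e<1$ be rational and sufficiently close to 1. Given disjoint copies of $G$ and a family $\mathcal A$ of $\bar a$-element sets of their vertices, we can construct in polynomial time a $\lambda$-dense instance that consists of:

- one user for each vertex;
- $K$ *local* creators for each vertex, who please exactly its closed neighborhood;
- $K$ *extra* creators for each $A\in\mathcal A$, who please exactly $A$.

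*Proof.* Put the copies in orthogonal coordinate subspaces. Place user $v$ at $z_v$ and her local creators at $(1+r)z_v$. These creators are at distance $r$ from $v$, and within $2r$ of every adjacent user. For any other user $w$, inequality (5) gives
$$\|(1+r)z_v-z_w\|^2=r^2+2(1+r)(1-z_v^Tz_w)\ge r^2+2(1+r)(1-\gamma)>4r^2.$$
Fix $r'>r$ such that all these distances exceed $2r'$.

Let $\tau=\theta/(2r')$, and map each point $x$ to the unit vector
$$\pi(x)=\frac{(1,\tau x)}{\sqrt{1+\tau^2\|x\|^2}}.$$
As $\bar e\to1$, the angle between $\pi(x)$ and $\pi(y)$ is $(1+o(1))\tau\|x-y\|$. This is uniform in the number of copies, because only finitely many norms and inner products occur.

So for $\bar e$ close to 1, a user's adjacent users and her own local creators are at angle less than $\theta/2$ from her. This gives $\lambda$-density. A local creator is at angle less than $\theta$ from her closed neighborhood, and at angle greater than $\theta$ from all other users. Finally, all users have the same first coordinate, and it exceeds $\bar e$ because $\arctan\tau<\theta$.

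Now give each user a private coordinate equal to a small constant $\xi>0$, and scale her other coordinates by $\sqrt{1-\xi^2}$. The strict inequalities above survive. Let $p>\bar e$ be the users' new first coordinate.

An extra creator for $A$ has first coordinate $(\bar e-\xi^2/2)/p$, and entry $\xi$ in the private coordinates of $A$. For small $\xi$ this vector has norm less than 1, and we complete it to a unit vector using one new coordinate. Its inner product with a user is $\bar e+\xi^2/2$ if she belongs to $A$, and $\bar e-\xi^2/2$ otherwise.

Up to permutations of coordinates, only a fixed finite set of vectors is used, and all the required inequalities are strict. We may therefore replace these vectors by nearby rational unit vectors with the same supports. ∎

### B.2 Constructing the Extra Creators

We use the following form of the PCP theorem with parallel repetition (Arora et al. 1998, Raz 1998, Feige 1998). For each $\zeta>0$ there are a finite alphabet $\Sigma$ and a constant $\Delta$ with the following property. Consider systems of constraints on pairs of distinct $\Sigma$-valued variables, with each variable in at most $\Delta$ constraints. It is NP-hard to distinguish satisfiable systems from those in which no assignment satisfies more than a $\zeta$ fraction of the constraints.

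**Lemma 5.** Fix $K$ and $\epsilon>0$, and let $\bar a$ be any sufficiently large constant. Given a family $\mathcal A$ of $\bar a$-element subsets of a set $V$, it is NP-hard to distinguish these cases:

- **Yes:** Some members of $\mathcal A$ partition $V$.
- **No:** If members are chosen, with repetition, so that each element is covered at most $K$ times, then at most $\epsilon|V|$ elements are covered exactly $K$ times.

*Proof.* Take $\zeta=\epsilon/(2K^2)$ and $\bar a>4\Delta|\Sigma|/\epsilon$, where we may assume $\epsilon<1$. Let the system have $n$ constraints. We create a set $A_{\varphi,\sigma}$ for each constraint $\varphi$ and each satisfying assignment $\sigma$ of its two variables.

For each ordered pair $(\varphi,\varphi')$ of distinct constraints, each variable $x$ they share, and each $s\in\Sigma$, create a *conflict element*. It belongs to $A_{\varphi,\sigma}$ when $\sigma(x)=s$, and to $A_{\varphi',\sigma'}$ when $\sigma'(x)\ne s$.

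The set $A_{\varphi,\sigma}$ has exactly $|\Sigma|$ conflict elements for each pair $(\varphi',x)$. Their total number $t_\varphi\le2\Delta|\Sigma|$ therefore does not depend on $\sigma$. Add a *block* of $\bar a-t_\varphi$ new elements to all the sets of $\varphi$. There are $\sum_\varphi t_\varphi$ conflict elements, so $|V|=\bar an$. A satisfying assignment selects one set per constraint, and these sets partition $V$.

Now suppose that at most a $\zeta$ fraction of constraints can be satisfied, and choose sets that cover each element at most $K$ times. Because of its block, each constraint has at most $K$ chosen sets. Call it *full* if it has exactly $K$.

Let $y_\varphi(x,s)$ count the chosen sets of $\varphi$ with $\sigma(x)=s$. If two full constraints share $x$, their conflict element gives
$$y_\varphi(x,s)+K-y_{\varphi'}(x,s)\le K.$$
Exchanging $\varphi$ and $\varphi'$ shows that $y_\varphi(x,s)=y_{\varphi'}(x,s)$.

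Draw each variable of a full constraint independently from this common distribution $y_\varphi(x,\cdot)/K$. Each full constraint is satisfied with probability at least $1/K^2$, so at most $K^2\zeta n$ constraints are full. An element covered $K$ times is either a conflict element or lies in the block of a full constraint. There are at most $2\Delta|\Sigma|n+\bar aK^2\zeta n\le\epsilon|V|$ such elements. ∎

### B.3 Proof of Theorem 2

It suffices to prove the gap with a constant multiple of $\epsilon$ in place of $\epsilon$. In each case we choose a fixed realizable graph $G$, a threshold $\bar a$ large enough for Lemma 5, and a set of *marked* vertices of $G$.

Take the fewest copies of $G$ that have at least $|V|$ marked vertices. Identify $V$ with some of these vertices, and apply Lemma 4. By first taking disjoint copies of $(V,\mathcal A)$, we may assume that at most $\epsilon U$ marked users lie outside $V$. Two facts follow.

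- In the Yes case, the extra creators of a partition retain all but $\epsilon U$ marked users.
- In the No case, at most $\epsilon U$ users of any stable set receive only extra creators. Indeed, an extra creator who stays must be recommended to all $\bar a$ users that she pleases. So the staying extra creators cover each element at most $K$ times, and Lemma 5 applies.

It remains to control the local creators.

**Part (a).** Let $\delta=\lceil\lambda\bar a\rceil$. Take $\bar a\ge K/\epsilon$ large enough that $\delta/(\delta+\bar a-2)\le\lambda/(\lambda+1)+\epsilon$, and take an integer $L\ge\bar aK\delta/\epsilon$.

Consider words with $\bar a-2$ positions over the alphabet $\{1,\dots,\delta\}$, followed by $\delta$ positions over $\{1,\dots,L\}$. The vertices of $G$ are of three kinds:

- *Mainstream* vertices are the complete words.
- *Niche* vertices are words with one blank among the first $\bar a-2$ positions. These are the marked vertices.
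- *Hubs* are words with one blank among the last $\delta$ positions.

A complete word is adjacent to the words obtained by blanking one of its positions. Every degree is at least $\delta$. For each mainstream vertex there are $(\bar a-2)/\delta$ niche vertices and $\delta/L$ hubs.

To realize $G$, let $\alpha=17/25$, and let $\mathbf b_0,\mathbf b_1,\dots$ be standard basis vectors. Encode a blank by $\mathbf b_0$, a letter $s$ by $\alpha\mathbf b_0+\sqrt{1-\alpha^2}\,\mathbf b_s$, and a word by the tensor product of its positions.

Adjacent words have inner product $\alpha$, so $r=4/5$. Any other two distinct words either differ in at least two positions or have different letters in one position. Their inner product is thus at most $\gamma=\alpha^2$. Condition (5) holds because
$$2(1+r)(1-\gamma)=\frac{6048}{3125}>\frac{6000}{3125}=3r^2.$$

In the Yes case, the hubs whose last position is blank split the mainstream users into groups of size $L\ge\bar a$. The local creators of these hubs retain every mainstream user, and the extra creators retain all but $\epsilon U$ niche users. At most $2\epsilon U$ users are lost.

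In the No case, we count the niche users who receive a local creator. The creators of hubs please no niche user, which leaves two sources.

- A creator of a niche vertex pleases only one niche user. A stable set has at most $KU/\bar a\le\epsilon U$ creators, so these account for at most $\epsilon U$ users.
- A creator of a mainstream vertex pleases only $\bar a-1$ users who are not hubs. To stay, she must be recommended to a hub. So at most $K\delta U/L$ such creators stay, and they account for at most $\bar aK\delta U/L\le\epsilon U$ niche users.

Thus at most $3\epsilon U$ niche users stay. All other users together make up at most a $\lambda/(\lambda+1)+2\epsilon$ fraction of the market, which proves (a).

**Part (b).** Let the vertices be the cells of an $n_1\times n_2$ board, adjacent when they share a row or a column. The vectors $(\mathbf b_i,\mathbf b_j)/\sqrt2$ realize this graph with $r=1$ and $\gamma=0$.

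Take $n_1\ge1/\epsilon$, a large $n_2\ge(Kn_1+1)/\epsilon$, and $\bar a=n_1+n_2-1$. Leave $Kn_1+1$ columns unmarked, and mark all other cells. In the Yes case at most $2\epsilon U$ users are lost.

Now consider one copy of the board in any stable set. A staying local creator must be recommended to her whole row and column. Each row therefore has at most $K$ staying local creators, and so some unmarked column $j_0$ has none.

Suppose row $i$ has a staying local creator. Then user $(i,j_0)$ stays. She is happy with no extra creator, so all $K$ of her recommendations come from row $i$. These $K$ creators fill the recommendations of every user in row $i$. No local creator in another row can stay, since she would need one of those users.

Hence local creators reach at most one row and $K$ columns, which is at most a $2\epsilon$ fraction of the copy. In the No case at most $3\epsilon U$ users stay, which proves (b).

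**Part (c).** Let $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$ for a large prime $p$, and let $q=|\Gamma|$. We use the mixing property of these groups (Gowers 2008, Babai et al. 2008). Uniformly over $S_1,S_2,S_3\subseteq\Gamma$, as $p\to\infty$,
$$\bigl|\{(g,h)\in S_1\times S_2: gh\in S_3\}\bigr|=\frac{|S_1||S_2||S_3|}{q}+o(q^2).$$

The vertices are the pairs $(g,h)\in\Gamma^2$, and all are marked. Two pairs are adjacent if they agree in $g$, in $h$, or in $gh$. Distinct pairs agree in at most one of these. So the vectors $(\mathbf b_g,\mathbf b_h,\mathbf b_{gh})/\sqrt3$ realize the graph with $r=2/\sqrt3$ and $\gamma=0$. Closed neighborhoods have size $3q-2$, and we set $\bar a=\lfloor(3q-2)/\lambda\rfloor$. In the Yes case at most $\epsilon U$ users are lost.

Suppose that in one copy $tq$ local creators stay and serve $xq^2$ users. Put $s=\lambda x/3\le1/2$. Since $K=1$, we have $xq^2\ge\bar atq$, so $t\le s+o(1)$.

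The staying creators use at most $tq$ values of each of $g$, $h$ and $gh$. Applying the mixing property to the three sets of unused values gives $x\le1-(1-t)^3+o(1)$. Also $(3-3s+s^2)(1+s)=3-2s^2+s^3\le3$. Therefore
$$\frac{3s}\lambda=x\le1-(1-s)^3+o(1)\le\frac{3s}{1+s}+o(1).$$
This gives $s(1+s-\lambda)\le o(1)$, and hence $x\le3(1-1/\lambda)+o(1)$. In the No case extra creators serve at most $\epsilon U$ further users, which proves (c).

**Engagement.** In each case, the first kind of instance has $\mathcal E(\mathrm{FL})\ge\bar e(1-\epsilon)KU$, and the second has $\mathcal E(\mathrm{FL})\le(\rho^*+\epsilon)KU$. Taking $\epsilon$ small and $\bar e\ge1-\epsilon$ gives the last statement of the theorem. ∎

## Appendix C: Proofs on the Local Clustering Algorithm

**Proof of Theorem 3(a).** As in Huttenlocher et al., call $k$ a *representative* if LC makes an assignment while scanning $k$. Each representative accounts for at least $\bar a$ newly assigned users.

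Let $i$ be a user who is never assigned. When she was scanned, her ball had fewer than $\bar a$ unassigned users. By density it also had an assigned user. So $u_i$ is within angle $\theta$ of some representative's type $u_k$. This angle exceeds $\theta/2$, since otherwise $i$ would have been assigned with $k$.

Fix $k$. Among the never-assigned users within angle $\theta$ of $u_k$, choose a maximal set whose pairwise angles exceed $\theta/2$. The inverse exponential map of the sphere at $u_k$ preserves distances to $u_k$ and does not decrease other distances. After scaling by $2/\theta$, the chosen users and $u_k$ form a set as in the definition of $M_D$. So at most $M_D-1$ users are chosen.

By maximality, their balls contain all never-assigned users within angle $\theta$ of $u_k$. Each of these balls contains fewer than $\bar a$ never-assigned users. Thus LC loses at most $(M_D-1)\bar a$ users per representative, and retains at least $U/M_D$. ∎

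For the other two parts, we describe configurations in $\mathbb R^{D-1}$ with neighborhood radius 1 and happy distance 2. To obtain types, identify $\mathbb R^{D-1}$ with the tangent space at $\mathbf 1/\sqrt D$, scale by $\theta/2$, and project to the sphere. For $\bar e$ close to 1, the images are non-negative and all strict distance comparisons are preserved. We place $K$ creators at every point occupied by a user.

**Proof of Theorem 3(b).** Take an extremal set for $M_D$. Shrink it slightly, so that it lies in the open ball of radius 2 and its distances still exceed 1. Put $\bar a$ users at the origin. For every other point $x$, put $\bar a-1$ users at $x$ and one user at $x/2$. The instance is 1-dense and has $M_D\bar a$ users, all of whom can be retained by the creators at the origin.

If LC scans the origin first, it assigns the users there and at all the midpoints. Every remaining user then has only $\bar a-1$ unassigned users in her ball. The ratio is at most $(\bar a+M_D-1)/(\bar eM_D\bar a)$, which proves the claim for large $\bar a$. ∎

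**Proof of Theorem 3(c).** Let $\bar a\ge2$. Put one user at the origin and $\lceil\lambda\bar a\rceil$ users at $0.9\,\mathbf b_1$. Put $\bar a-1$ users at $0.9(\mathbf b_1+\mathbf b_j)$ for each $j=2,\dots,D-1$. Every user is within distance $0.9$ of the point $0.9\,\mathbf b_1$. So the instance is $\lambda$-dense, and the creators at that point can retain everyone.

If LC scans the origin first, it assigns $\lceil\lambda\bar a\rceil+1$ users. The remaining $D-2$ clusters are at distance $0.9\sqrt2>1$ from the origin and from each other, so none is ever assigned. The ratio is $O(\lambda/D)$. ∎
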